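\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks[1]
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{problem}{Problem}[section]
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fB}{\mathfrak{B}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Linear-quadratic nonzero-sum games between infinite teams:\\ global solvability, blow-up, and type I algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
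\vspace*{-14mm}
\begin{center}
\begin{minipage}{5.8in}
{\bf Abstract.} We consider linear-quadratic stochastic differential games between finitely many teams on a Hilbert space. The coefficients are bounded, all weights are nonnegative, and the cross weights on each control sum to less than its owner's weight. We prove that the coupled operator-valued Riccati equations are solvable on every horizon, for all such data in a given $C^*$-algebra, if and only if the algebra is of type I. The positive direction rests on a determinant estimate which shows that compact perturbations within this class, such as graphon interactions, never change the escape time. The negative direction rests on an explicit two-team game on a binary tree, with constant coefficients and no cross weights, that has no Nash equilibrium in bounded linear feedback strategies. As consequences, equilibrium gains are bounded uniformly over dense networks but not over sparse ones, and the games with coefficients over the reduced $C^*$-algebra of a countable group are all solvable exactly when the group is virtually abelian. We also obtain global solvability for generators of quasi-contractive semigroups when the semigroup or the control operators are compact.
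\\ \ \\
{\bf 2020 Mathematics Subject Classification:} 91A23, 49N10, 49N70, 46L05, 93C25.
\end{minipage}
\end{center}

\section{Introduction}
\qquad Fix a horizon $T>0$ and separable Hilbert spaces $\cH,U_1,\dots,U_N$. We write $\cL(\cH)$ and $\cK(\cH)$ for the bounded and the compact operators, $\|X\|_e=\operatorname{dist}(X,\cK(\cH))$ for the essential norm, and $\|X\|_2$ for the Hilbert--Schmidt norm. Scalars are complex. Real problems are included by complexification, since real data give real solutions.

We study $N$ teams whose joint state evolves according to
\begin{equation}\label{state}
dx_t=\Big(Ax_t+\sum_{j=1}^NB_ju^j_t\Big)dt+dW_t,\qquad x_0\in\cH,
\end{equation}
where $W$ is a Wiener process with trace class covariance $\mathbf Q$, possibly zero. A control $u^i$ is admissible if it is $U_i$-valued, progressively measurable and square integrable. Team $i$ minimizes
\begin{equation*}
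J^i=\mathbb E\int_0^T\Big\{\langle Q_ix_t,x_t\rangle+\sum_{j=1}^N\rho_{ij}\|u^j_t\|^2\Big\}dt+\mathbb E\langle G_ix_T,x_T\rangle .
\end{equation*}
Each team's own control weight has been absorbed into $B_i$, so that $\rho_{ii}=1$. Our standing assumption is the following.
\begin{itemize}
\item[(H)] The operators $A,B_i,Q_i,G_i$ are bounded, the first three depend norm continuously on $t$, and $Q_i,G_i\ge0$. The constants $\rho_{ij}$ are nonnegative, and $\rho_j:=\sum_{i\ne j}\rho_{ij}<1$ for every $j$.
\end{itemize}

\begin{problem}\label{prob}
Find bounded, strongly measurable gains $\Theta_i:[0,T]\to\cL(\cH,U_i)$ with the following property. For every $i$ and every $x_0$, if the teams $j\neq i$ use the feedbacks $u^j=\Theta_jx$, then $u^i=\Theta_ix$ minimizes $J^i$ over all admissible controls. Such a family is called a linear feedback Nash equilibrium.
\end{problem}

Problem \ref{prob} leads to a system of coupled Riccati equations, introduced for matrices by Starr and Ho \cite{SH}. Sufficient conditions for its global solvability in finite dimensions were given in \cite{PC,FJA}, and recent results for structured models can be found in \cite{FB,Red}. Games in Hilbert spaces go back to Ichikawa \cite{Ich}, and solvability of coupled operator equations is still taken as a hypothesis in recent work such as \cite{SZMT}.

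Our starting point is the paper of Xu, Gou and Huang \cite{XGH}. They take $N=2$ and $\cH=L^2[0,1]^2$, with coefficients built from scalars and graphon operators, and solve the Riccati system when the horizon or the coupling parameter is small. Their existence arguments use only that the coefficients are bounded. Graphon operators are also compact. This raises the question whether global solvability is a property of all games satisfying (H), as it is for $N=1$, or depends on the kind of operators through which the agents interact.

We show that it depends on the operators, and we determine how. Recall that a $C^*$-algebra is of \emph{type I} if its image under every nonzero irreducible representation contains the compact operators. Commutative algebras and $\cK(\cH)$ are of type I, and the class is closed under subalgebras, quotients, extensions and matrix algebras \cite[Chapter 6]{Ped}. Under (H) we prove the following.
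\begin{itemize}
\item[(1)] Solvability on $[0,T]$ is unaffected by changing the coefficients by elements of a type I ideal, and in particular by compact operators (Theorem \ref{ideal}).
\item[(2)] There is an explicit game between two teams on a binary tree for which Problem \ref{prob} has no solution, although all of its finite truncations have one (Theorem \ref{tree}).
\item[(3)] Problem \ref{prob} is solvable for all data in a $C^*$-algebra $\fA$ if and only if $\fA$ is of type I (Theorem \ref{main}).
\end{itemize}
Riccati equations for one decision maker have been studied over $C^*$-algebras and Banach algebras \cite{Bun,CS}, notably for spatially invariant systems \cite{BPD}. On a finite horizon with nonnegative weights they are solvable in every $C^*$-algebra, so the distinction in (3) is specific to games. We have not found results of the kinds (1)--(3) in the literature. The passage from (2) to (3) uses theorems of Glimm \cite{Gli} and Blackadar \cite{Bla}.

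Section 2 reduces Problem \ref{prob} to the Riccati system and collects its local properties. Section 3 contains the existence results, and Section 4 the counterexample and the characterization. Section 5 treats fully actuated teams, and Section 6 concludes.

\section{Feedback Nash equilibrium}
\qquad Put $S_j=B_jB_j^*$. The Riccati system is
\begin{equation}\label{ric}
\left\{\begin{aligned}
&0=\frac{d}{dt}\Pi_i+F^*\Pi_i+\Pi_iF+Q_i+\sum_{j=1}^N\rho_{ij}\Pi_jS_j\Pi_j,\qquad F=A-\sum_{j=1}^NS_j\Pi_j,\\
&\Pi_i(T)=G_i,\qquad i=1,\dots,N,
\end{aligned}\right.
\end{equation}
with self-adjoint unknowns of class $C^1$ in norm. The next equivalence is standard; see \cite{SY} for finite dimensions. We include the argument because both directions are needed.

\begin{proposition}\label{equiv}
Under {\rm(H)}, Problem \ref{prob} has a solution if and only if \eqref{ric} has a solution on $[0,T]$. In that case the equilibrium is unique up to null sets of times, and $\Theta_i=-B_i^*\Pi_i$.
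\end{proposition}
\begin{proof}
Given $\Theta_j$ for $j\ne i$, team $i$ faces a control problem with drift operator $A+\sum_{j\ne i}B_j\Theta_j$ and state weight $Q_i+\sum_{j\ne i}\rho_{ij}\Theta_j^*\Theta_j\ge0$. The integral Riccati equation of this problem has a unique bounded solution $\Pi_i$ on $[0,T]$ \cite{CP}, and It\^o's formula gives
\begin{equation}\label{square}
J^i=\langle\Pi_i(0)x_0,x_0\rangle+\int_0^T\tr(\Pi_i\mathbf Q)\,dt+\mathbb E\int_0^T\|u^i_t+B_i^*\Pi_ix_t\|^2dt .
\end{equation}
When $\Theta_j=-B_j^*\Pi_j$ for all $j$, these $N$ Riccati equations are exactly \eqref{ric}. This proves sufficiency.

Conversely, at an equilibrium \eqref{square} gives $(\Theta_i+B_i^*\Pi_i)x_t=0$ almost everywhere. Subtracting the identities for the initial states $x_0$ and $0$, we get $(\Theta_i+B_i^*\Pi_i)\Phi(t)x_0=0$ for almost every $t$, where $\Phi$ is the closed-loop evolution operator. Since $\Phi(t)$ is invertible and $\cH$ is separable, $\Theta_i=-B_i^*\Pi_i$ almost everywhere. So the $\Pi_i$ solve the integral form of \eqref{ric}, and are therefore $C^1$. Uniqueness follows because \eqref{ric} is locally Lipschitz.
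\end{proof}

The system \eqref{ric} makes sense when $A,S_j,Q_j,G_j$ take values in an abstract $C^*$-algebra $\fA$. In that setting (H) is understood with $S_j\ge0$ continuous in place of $B_j$. We reverse time in the coefficients and in the unknowns, and write
\[
P_i(s)=\Pi_i(T-s),\qquad P=\sum_iP_i,\qquad Q=\sum_iQ_i .
\]
There is a unique maximal solution. Either it exists on $[0,T]$, or it exists on $[0,s_*)$ for some $s_*\le T$ and is unbounded there. It stays in the $C^*$-algebra generated by the data, and $*$-homomorphisms map solutions to solutions. Each $P_i$ solves a linear Lyapunov equation with nonnegative source and initial value, so $0\le P_i\le P$. Adding the equations gives
\begin{equation}\label{sum}
P'=A^*P+PA+Q+\sum_j\big\{(1+\rho_j)P_jS_jP_j-PS_jP_j-P_jS_jP\big\}.
\end{equation}
Fix constants $\omega,q\ge0$ and $\sigma>0$ such that, at all times,
\[
A+A^*\le2\omega,\qquad \|Q\|\le q,\qquad 4\sum_j\frac{\|S_j\|}{1-\rho_j}\le\sigma .
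\]
The same constants serve in every quotient of $\fA$. We shall compare $P$ with positive solutions of the scalar equation
\begin{equation}\label{scalar}
m'=q+2\omega m+\sigma m^2 .
\end{equation}

\begin{lemma}\label{comp}
If $\|P(s_0)\|<m(s_0)$, then $\|P(s)\|<m(s)$ for $s\ge s_0$, as long as both are defined. The same holds for the norm in any quotient of $\fA$.
\end{lemma}
\begin{proof}
The sum in \eqref{sum} has norm at most $\sigma\|P\|^2$. By variation of constants,
\[
\|P(s)\|\le e^{2\omega(s-s_0)}\|P(s_0)\|+\int_{s_0}^se^{2\omega(s-\tau)}\big(q+\sigma\|P(\tau)\|^2\big)d\tau .
\]
The function $m$ satisfies the corresponding equality, so there is no first time at which $\|P\|=m$.
\end{proof}

For constant coefficients we also use the mild form of the system,
\begin{equation}\label{mild}
P_i(s)=e^{sA^*}G_ie^{sA}+\int_0^se^{(s-\tau)A^*}\big(Q_i+\mathcal N_i(\tau)\big)e^{(s-\tau)A}d\tau ,
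\end{equation}
where $\mathcal N_i=\sum_j(\rho_{ij}P_jS_jP_j-P_iS_jP_j-P_jS_jP_i)$ and the integral is strong. Here $A$ may be the generator of a $C_0$-semigroup. By the contraction principle, \eqref{mild} has a unique strongly continuous self-adjoint local solution, which can be continued as long as it remains bounded.

\begin{lemma}\label{strong}
Let $(P_i^n)$ solve \eqref{mild} with $A_n,G_i^n$ in place of $A,G_i$. Suppose that $\|e^{sA_n}\|\le e^{\omega s}$ and that $e^{sA_n}$, $e^{sA_n^*}$, $G_i^n$ converge strongly to $e^{sA}$, $e^{sA^*}$, $G_i$. If $(P_i)$ and all $(P_i^n)$ exist on $[0,s_1]$ with a common bound, then $P_i^n(s)\to P_i(s)$ strongly for $s\le s_1$.
\end{lemma}
\begin{proof}
On an interval whose length is determined by the common bound, the Picard iterations converge in norm, uniformly in $n$. Each iterate converges strongly as $n\to\infty$, by dominated convergence and the strong continuity of multiplication on bounded sets. Finitely many such intervals cover $[0,s_1]$.
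\end{proof}

\section{Existence of solutions for the coupled Riccati equations}
\qquad The main result of this section says that type I ideals play no role in the blow-up of \eqref{ric}.

\begin{theorem}\label{ideal}
Let the data take values in a $C^*$-algebra $\fA$ and satisfy {\rm(H)}. Let $\cI$ be a closed two-sided ideal of $\fA$ which is of type I. Then \eqref{ric} has a solution on $[0,T]$ if and only if its image in $\fA/\cI$ has one. In particular:
\begin{itemize}
\item[(i)] if $\fA$ is of type I, then \eqref{ric} has a solution on $[0,T]$;
\item[(ii)] if two sets of data in $\cL(\cH)$ satisfy {\rm(H)}, have the same $\rho_{ij}$, and differ by compact operators, then either both systems are solvable on $[0,T]$ or neither is.
\end{itemize}
\end{theorem}

The proof needs an estimate for the eigenvalues above the essential spectrum. For $X\ge0$ let $\lambda_1(X)\ge\lambda_2(X)\ge\cdots$ be its min-max values, completed by zeros if $\dim\cH<\infty$. They are $1$-Lipschitz in $X$ and decrease to $\|X\|_e$. For $m>\|X\|_e$ define the finite sum
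\[
L(X,m)=\sum_k\log_+\frac{\lambda_k(X)}{m}.
\]

\begin{lemma}\label{det}
Let $\fA=\cL(\cH)$, and let $m$ solve \eqref{scalar} with $m(s_0)>\|P(s_0)\|_e$. Then $L(P(s),m(s))$ is nonincreasing for $s\ge s_0$. The solution exists at all times $s\in[s_0,T]$ up to which $m$ is finite, and
\begin{equation}\label{bound}
\|P(s)\|\le m(s)\exp L\big(P(s_0),m(s_0)\big).
\end{equation}
\end{lemma}
\begin{proof}
Work on a compact interval $[s_0,s_1]$ on which $P$ and $m$ exist. Lemma \ref{comp}, applied in $\cL(\cH)/\cK(\cH)$, gives $\|P(s)\|_e<m(s)$. The open sets $\{s:\lambda_k(P(s))<m(s)\}$ increase with $k$ and cover the interval, so one of them is the whole interval. Hence $\ell(s)=L(P(s),m(s))$ is a finite sum of Lipschitz functions. It suffices to prove $\ell'(s)\le0$ at every interior point $s$ of differentiability.

Let $E$ be the spectral projection of $P(s)$ for $(m(s),\infty)$, and let $r<\infty$ be its rank. Let $V$ be the inverse of $P(s)$ on $E\cH$, extended by zero, so that $VP=PV=E$ at time $s$. By the min-max principle,
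\[
\ell(\tau)\ge\log\det\big(EP(\tau)|_{E\cH}\big)-r\log m(\tau)
\]
for $\tau$ near $s$, with equality at $\tau=s$. The two sides therefore have the same derivative at $s$. By \eqref{sum},
\begin{equation}\label{deriv}
\ell'(s)=\tr(VP')-r\frac{m'}{m}=\tr\big(E(A+A^*)\big)+\tr(VQ)+\sum_j\tr(S_jD_j)-r\frac{m'}m,
\end{equation}
where
\[
D_j=(1+\rho_j)P_jVP_j-P_jE-EP_j .
\]
The first two traces on the right of \eqref{deriv} are at most $2\omega r$ and $qr/m$.

The operator $D_j$ is self-adjoint and has rank at most $2r$. We bound it from above in terms of $m$ alone. Since $P_j\le P$,
\[
\|P_j^{1/2}VP_j^{1/2}\|=\|V^{1/2}P_jV^{1/2}\|\le\|V^{1/2}PV^{1/2}\|\le1,
\]
and so $P_jVP_j\le P_j$. For $x\in\cH$ and $y=x-Ex$ it follows that
\begin{align*}
\langle D_jx,x\rangle&\le(1+\rho_j)\langle P_jx,x\rangle-2\re\langle P_jx,x-y\rangle\\
&=-(1-\rho_j)\langle P_jx,x\rangle+2\re\langle P_jx,y\rangle
\le\frac{\langle P_jy,y\rangle}{1-\rho_j}\le\frac{m\|x\|^2}{1-\rho_j}.
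\end{align*}
The last step uses $P_j\le P$ and the fact that $P\le m$ on $\ker E$. Thus $\tr(S_jD_j)\le2rm\|S_j\|/(1-\rho_j)$, and \eqref{deriv} gives
\[
\ell'(s)\le\frac rm\big(q+2\omega m+\sigma m^2-m'\big)=0 .
\]
Finally $\|X\|\le me^{L(X,m)}$, which gives \eqref{bound}. This bound excludes blow-up while $m$ is finite.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ideal}]
A solution in $\fA$ maps to a solution in $\fA/\cI$. For the converse, suppose that the quotient system is solvable on $[0,T]$, while the solution in $\fA$ blows up at $s_*\le T$. Replacing $\fA$ by the subalgebra generated by the data, and $\cI$ by its intersection with that subalgebra, we may assume that $\fA$ is separable.

Call a closed ideal $\cJ$ \emph{singular} if $\|P(s)+\cJ\|$ is unbounded on $[0,s_*)$. The zero ideal is singular, and no ideal containing $\cI$ is singular. Let $\mu$ be the solution of \eqref{scalar} that tends to $+\infty$ at $s_*$, considered on an interval $[s_1,s_*)\subset[0,s_*)$ where it is positive. We claim that $\cJ$ is singular if and only if
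\begin{equation}\label{sing}
\|P(s)+\cJ\|\ge\mu(s)\qquad\text{for all }s\in[s_1,s_*).
\end{equation}
Sufficiency is clear. If \eqref{sing} fails at some $s$, choose $m(s)$ strictly between its two sides. Then $m$ is finite on $[s,s_*]$, and Lemma \ref{comp} shows that $\cJ$ is not singular.

If $\cJ$ is the closure of the union of a chain of ideals $\cJ_\alpha$, then $\|X+\cJ\|=\inf_\alpha\|X+\cJ_\alpha\|$ for all $X$. By \eqref{sing} and Zorn's lemma there is a maximal singular ideal $\cJ$. The algebra $\fA/\cJ$ is prime. Indeed, if it had two nonzero closed ideals with zero intersection, it would embed isometrically in the direct sum of the two quotients, and $P$ is bounded in each of them by maximality.

A separable prime $C^*$-algebra has a faithful irreducible representation \cite[Proposition 4.3.6]{Ped}. So there is an irreducible representation $\pi$ of $\fA$, on a separable space $\cH_\pi$, with kernel $\cJ$. As $\cI\not\subset\cJ$, the restriction of $\pi$ to $\cI$ is nonzero and irreducible. Since $\cI$ is of type I, $\pi(\fA)$ contains $\cK(\cH_\pi)$. The ideal $\pi^{-1}(\cK(\cH_\pi))$ is then strictly larger than $\cJ$, so it is not singular. This means that
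\[
M:=\sup_{s<s_*}\|\pi(P(s))\|_e<\infty .
\]
Choose $s_0<s_*$ so close to $s_*$ that the solution of \eqref{scalar} with $m(s_0)=M+1$ is finite on $[s_0,s_*]$. By Lemma \ref{det}, $\|\pi(P(s))\|=\|P(s)+\cJ\|$ is bounded. This contradicts the choice of $\cJ$.

Statements (i) and (ii) are the cases $\cI=\fA$ and $\cI=\cK(\cH)$.
\end{proof}

For Hilbert--Schmidt perturbations the conclusion is uniform.

\begin{corollary}\label{dense}
Fix data satisfying {\rm(H)} for which \eqref{ric} is solvable on $[0,T]$, and fix $R>0$. Consider all data satisfying {\rm(H)}, with the same $\rho_{ij}$, whose operators $A,S_j,Q_j,G_j$ differ from the fixed ones by at most $R$ in Hilbert--Schmidt norm at all times. The corresponding solutions are bounded on $[0,T]$ by a common constant, and they depend Lipschitz continuously on the data in operator norm.
\end{corollary}
\begin{proof}
The solutions exist by Theorem \ref{ideal}(ii). Let $(P_i^0)$ be the fixed solution and $M=\sup_s\|P^0(s)\|$, and choose $\omega,q,\sigma$ valid for the whole class. Let $\delta$ be the time that \eqref{scalar} needs to go from $M+1$ to $M+2$.

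Suppose that $\sum_i\|P_i(s_0)-P_i^0(s_0)\|_2\le d$. Then $\|P(s_0)\|_e\le M$ and $\lambda_k(P(s_0))\le M+a_k$, where $a_k$ are the singular values of $P(s_0)-P^0(s_0)$. Hence
\[
L(P(s_0),M+1)\le\sum_k(a_k-1)_+\le d^2,
\]
and \eqref{bound} gives $\|P\|\le(M+2)e^{d^2}$ on $[s_0,s_0+\delta]\cap[0,T]$. On this interval the differences $P_i-P_i^0$ solve a linear system whose coefficients are left and right multiplications by operators of controlled norm, and whose source has controlled Hilbert--Schmidt norm. Gronwall's inequality bounds $\sum_i\|P_i-P_i^0\|_2$ there in terms of $d$, $R$ and the fixed data. Starting from $s_0=0$ and $d=NR$, finitely many steps cover $[0,T]$. The Lipschitz estimate follows from the common bound and Gronwall's inequality in operator norm.
\end{proof}

\begin{remark}\label{graphon}
In the notation of \cite{XGH}, multiplying the two costs by positive constants and rescaling the controls gives {\rm(H)} whenever
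\[
\varepsilon R_{12}\ge0,\qquad\varepsilon R_{21}\ge0,\qquad\varepsilon^2R_{12}R_{21}<R_{11}R_{22}.
\]
The coefficients lie in the type I algebra $M_2(\mathbb CI+\cK(L^2[0,1]))$, and graphon operators have Hilbert--Schmidt norm at most one. Under these inequalities the equilibrium thus exists for every horizon and every strength of the state coupling, with a bound independent of the graphons. Taking step graphons, the bound holds for all finite networks with the dense normalization $1/n$.
\end{remark}

\begin{remark}
Some bound on the cross weights is necessary. For $\cH=\mathbb C$, $N=2$, $A=Q_i=0$, $S_i=G_i=1$ and $\rho_{12}=\rho_{21}=\rho$, the system reduces to $p'=(\rho-3)p^2$. We do not claim that the bound in {\rm(H)} is optimal.
\end{remark}

Estimate \eqref{bound} involves $A$ only through $\omega$. It therefore extends to games governed by partial differential equations, such as heat equations on bounded domains, or wave equations with finitely many distributed actuators.

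\begin{theorem}\label{pde}
Let the coefficients be constant and satisfy {\rm(H)}, except that $A$ is only required to generate a $C_0$-semigroup with $\|e^{sA}\|\le e^{\omega s}$. Assume that $e^{sA}$ is compact for $s>0$, or that all $B_j$ are compact. Then \eqref{mild} has a unique solution on $[0,T]$ for every $T$, and $P_i\ge0$.
\end{theorem}
\begin{proof}
Let $A_n-\omega$ be the Yosida approximations of $A-\omega$. Then $A_n+A_n^*\le2\omega$, and the semigroups and their adjoints converge strongly. Lemmas \ref{comp} and \ref{strong}, applied on successive short intervals, show that the maximal mild solution is nonnegative. Suppose that it blows up at $s_*\le T$.

We first show that $\|P(s)\|_e$ is bounded on $(0,s_*)$. If the semigroup is compact, the first term in \eqref{mild} and the integral over $[0,s-\delta]$ are compact, and the rest is $O(\delta)$. So $P_i(s)$ is compact. If the $B_j$ are compact, each quadratic term of the integrand has the form $X(\tau)S_jY(\tau)^*$ with $X,Y$ strongly continuous. Such a term is compact and norm continuous in $\tau$, so its integral is compact. The remaining terms of \eqref{mild} are bounded on $[0,T]$. In both cases $\|P(s)\|_e\le M$ for some $M$.

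Choose $s_0\in(0,s_*)$ such that the solution of \eqref{scalar} with $m(s_0)=M+1$ is finite on $[s_0,s_*]$. By Lemma \ref{det}, the solutions with generator $A_n$ and values $P_i(s_0)$ at $s_0$ exist on $[s_0,s_*]$ and satisfy \eqref{bound}, whose right side does not depend on $n$. By Lemma \ref{strong}, $P$ satisfies the same bound on $[s_0,s_*)$, a contradiction.
\end{proof}

\section{Nonexistence and the type I criterion}
\qquad Let $\ell^2=\ell^2(\{1,2,\dots\})$, with standard basis $(\delta_n)$, and define
\[
v_1\delta_n=\delta_{2n-1},\qquad v_2\delta_n=\delta_{2n}.
\]
These operators describe the binary tree in which $n$ has the children $2n-1$ and $2n$, with a loop at the root. They satisfy
\begin{equation}\label{cuntz}
v_k^*v_l=\delta_{kl}I,\qquad v_1v_1^*+v_2v_2^*=I,
\end{equation}
and generate the Cuntz algebra $\cO_2$ \cite{Cun}.

Each of two teams places one agent at every vertex, and every agent controls its own triple integrator. Thus $\cH=(\ell^2)^6$, $U_1=U_2=\ell^2$, and $A,B_1,B_2$ are the operators of the system
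\begin{equation}\label{triple}
\dot y^j_0=y^j_1,\qquad\dot y^j_1=y^j_2,\qquad\dot y^j_2=u^j,\qquad j=1,2,
\end{equation}
to which any noise as in \eqref{state} may be added. We take $Q_1=Q_2=0$ and $\rho_{12}=\rho_{21}=0$, so the agents interact only through the terminal costs.

\begin{theorem}\label{tree}
For every $T>0$ there are terminal weights $G_i=Z_i^*Z_i$, $i=1,2$, where the entries of $Z_i:(\ell^2)^6\to\ell^2$ are real polynomials of degree at most three in $v_1,v_2,v_1^*,v_2^*$, such that the following hold.
\begin{itemize}
\item[(i)] The solution of \eqref{ric} exists on $(0,T]$ and satisfies $B_i^*\Pi_i(t)B_i=t^{-1}I$. Hence Problem \ref{prob} has no solution.
\item[(ii)] The game obtained by keeping only the vertices $1,\dots,n$ has a unique linear feedback Nash equilibrium $(\Theta_1^n,\Theta_2^n)$, and $\max_i\sup_t\|\Theta_i^n(t)\|\to\infty$ as $n\to\infty$.
\end{itemize}
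\end{theorem}
\begin{proof}
\emph{Step 1: an operator with positive spectrum and dissipative diagonal blocks.} Put
\[
\Gamma=\begin{pmatrix}1/2&-4\sqrt5&-2\sqrt{15}\\0&3/2&-4\sqrt3\\0&0&5/2\end{pmatrix},\qquad
e_0=\frac1{\sqrt{12}}\begin{pmatrix}\sqrt5\\2\\\sqrt3\end{pmatrix}.
\]
Then $\Gamma+\Gamma^*=11I-24e_0e_0^*$. Complete $e_0$ to an orthonormal basis $e_0,e_1,e_2$ of $\mathbb R^3$, and let $\Gamma$ act on $\mathbb C^3\otimes\ell^2$. Define $w_1,w_2:\ell^2\to\mathbb C^3\otimes\ell^2$ by
\[
w_jh=\frac1{\sqrt2}\Big(e_0\otimes h+(-1)^j\big(e_1\otimes v_1^*h+e_2\otimes v_2^*h\big)\Big).
\]
By \eqref{cuntz}, $w_i^*w_j=\delta_{ij}I$ and $w_1w_1^*+w_2w_2^*=I$. So $p_j=w_jw_j^*$ are complementary orthogonal projections. Since $w_i^*(e_0e_0^*\otimes I)w_i=\frac12I$, we have $p_i(\Gamma+\Gamma^*)p_i=-p_i$. For $\{i,j\}=\{1,2\}$ this gives
\begin{equation}\label{algebraic}
-\Gamma^*p_i-p_i\Gamma=p_i-p_i\Gamma p_j-p_j\Gamma^*p_i .
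\end{equation}

\emph{Step 2: a self-similar solution.} For $\{i,j\}=\{1,2\}$ set
\[
b_j=w_j-p_i\Gamma w_j,\qquad\beta_j(t)=t^{\Gamma-1/2}\,b_j .
\]
The matrix $\Gamma-\frac12$ has the simple eigenvalues $0,1,2$, so $\beta_j$ is a polynomial of degree at most two in $t$. Define $O(t):\cH\to\mathbb C^3\otimes\ell^2$ by
\[
O(t)x=\sum_{j=1}^2\big(\beta_j''(t)y_0^j-\beta_j'(t)y_1^j+\beta_j(t)y_2^j\big).
\]
From \eqref{triple} and $\beta_j'''=0$ we get $O'+OA=0$ and $OB_j=\beta_j$. Therefore $C(t)=t^{-\Gamma}O(t)$ satisfies
\begin{equation}\label{C}
C'+CA=-t^{-1}\Gamma C,\qquad CB_j=t^{-1/2}b_j\qquad(t>0).
\end{equation}
We claim that
\[
\Pi_i(t)=C(t)^*p_iC(t)
\]
solves \eqref{ric} on $(0,T]$, with $Z_i=w_i^*C(T)$. By \eqref{C},
\[
\Pi_i'+A^*\Pi_i+\Pi_iA=t^{-1}C^*(-\Gamma^*p_i-p_i\Gamma)C .
\]
We have $p_jb_j=w_j$ and $p_ib_j=-p_i\Gamma w_j$ for $i\ne j$. Hence
\[
\Pi_iS_i\Pi_i=t^{-1}C^*p_iC,\qquad\Pi_iS_j\Pi_j=-t^{-1}C^*p_i\Gamma p_jC .
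\]
Now \eqref{algebraic} yields
\[
\Pi_i'+A^*\Pi_i+\Pi_iA=\Pi_iS_i\Pi_i+\Pi_iS_j\Pi_j+\Pi_jS_j\Pi_i,
\]
which is \eqref{ric} for the present data. The entries of $w_j$ and $p_j$ have degree at most one in $v_k,v_k^*$, so $Z_i$ has the stated form. Finally,
\[
B_i^*\Pi_i(t)B_i=t^{-1}b_i^*p_ib_i=t^{-1}I .
\]
By uniqueness, \eqref{ric} has no solution on $[0,T]$, and Proposition \ref{equiv} gives (i).

\emph{Step 3: truncations.} Let $\chi_n$ be the projection of $\cH$ onto the coordinates of the vertices $1,\dots,n$. It commutes with $A,S_1,S_2$, and the truncated game has the terminal weights $\chi_nG_i\chi_n$. By Theorem \ref{ideal}(i) its Riccati system has a solution $(\Pi_i^n)$ on $[0,T]$, which we extend by zero to $\cH$.

Suppose that the gains $\Theta_i^n=-B_i^*\Pi_i^n$ were uniformly bounded along a subsequence. Given the gains, \eqref{ric} is a linear equation for each $\Pi^n_i$, so the $\Pi_i^n$ would be bounded by a constant $M$ along that subsequence. Lemma \ref{strong}, applied on $[t,T]$, would give $\|\Pi_i(t)\|\le M$ for all $t>0$. This contradicts (i).
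\end{proof}

\begin{remark}
Step 1 is impossible if $\ell^2$ is replaced by a finite-dimensional space, because $\Gamma+\Gamma^*$ then has positive trace. By Theorem \ref{ideal}(ii), no compact change of the data preserving {\rm(H)} restores the equilibrium. Part (ii) shows that the uniform bound of Remark \ref{graphon} has no general analogue for networks of bounded degree.
\end{remark}

To transfer this example to other algebras we use the following known fact. A \emph{subquotient} of $\fA$ is a quotient of a $C^*$-subalgebra of $\fA$.
\begin{itemize}
\item[(GB)] Every $C^*$-algebra that is not of type I has $\cO_2$ as a subquotient.
\end{itemize}
Indeed, such an algebra has the CAR algebra $\bigotimes_{n\ge1}M_2(\mathbb C)$ as a subquotient, by Glimm's theorem (\cite{Gli}, \cite[Section 6.7]{Ped}). The CAR algebra in turn has $\cO_2$ as a subquotient \cite{Bla}. The latter is also a case of Kirchberg's theorem that every separable exact $C^*$-algebra is a subquotient of the CAR algebra \cite{Kir}.

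\begin{theorem}\label{main}
For a $C^*$-algebra $\fA\subset\cL(\cH)$ the following are equivalent.
\begin{itemize}
\item[(a)] $\fA$ is of type I.
\item[(b)] Problem \ref{prob} has a solution for every $N$, every $T$, and all data satisfying {\rm(H)} such that $A,S_j,Q_j,G_j$ take values in $\fA$.
\item[(c)] For some $T>0$, Problem \ref{prob} has a solution whenever $N=2$, $Q_1=Q_2=0$, $\rho_{12}=\rho_{21}=0$, and $A,B_j,G_j$ are constant elements of $\fA$ with $G_j\ge0$.
\end{itemize}
If $\fA$ contains the identity and is not of type I, then for every $T$ Problem \ref{prob} also fails for the dynamics \eqref{triple} on $\cH^6$, with $Q_i=0$, no cross weights, and suitable nonnegative $G_1,G_2\in M_6(\fA)$.
\end{theorem}
\begin{proof}
Theorem \ref{ideal}(i) and Proposition \ref{equiv} show that (a) implies (b). Clearly (b) implies (c).

Suppose that $\fA$ is not of type I, and fix $T$. By (GB) there are a $C^*$-subalgebra $\fB\subset\fA$ and a surjective $*$-homomorphism $\varphi:\fB\to\cO_2$. The six isometries $v_2^kv_1$ $(0\le k\le4)$ and $v_2^5$ have orthogonal ranges that span $\ell^2$, so they define an isomorphism $M_6(\cO_2)\cong\cO_2$. We may thus regard the operators $A,S_j,G_j$ of Theorem \ref{tree} as elements of $\cO_2$.

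Lift them to elements $\tilde A$, $\tilde S_j\ge0$, $\tilde G_j\ge0$ of $\fB$, and put $\tilde B_j=\tilde S_j^{1/2}$. If the lifted game had an equilibrium, its Riccati system would have a solution on $[0,T]$, with values in $\fB$. The image of this solution under $\varphi$ would contradict Theorem \ref{tree}(i). Hence (c) fails.

For the last statement, adjoin the identity to $\fB$ if necessary and extend $\varphi$ unitally. The induced map $M_6(\fB)\to M_6(\cO_2)$ preserves the scalar matrices $A,S_1,S_2$ of \eqref{triple}, so only $G_1$ and $G_2$ have to be lifted.
\end{proof}

Call $\fA$ \emph{universally solvable} if (b) holds for every matrix algebra $M_d(\fA)$, that is, for agents with any finite number of state variables. By Theorem \ref{main}, this again means that $\fA$ is of type I.

\begin{corollary}\label{groups}
\begin{itemize}
\item[(i)] Let $\mathbb G$ be a countable group, and let $C^*_r(\mathbb G)$ be the norm closure of the finitely supported convolution operators on $\ell^2(\mathbb G)$. It is universally solvable if and only if $\mathbb G$ has an abelian subgroup of finite index.
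\item[(ii)] The $C^*$-algebra on $\ell^2(\mathbb Z)$ generated by the shift and by multiplication by $(e^{2\pi \mathrm i\theta n})_{n\in\mathbb Z}$ is universally solvable if and only if $\theta$ is rational.
\end{itemize}
\end{corollary}
\begin{proof}
(i) By Thoma's theorem \cite{Tho}, the full group algebra $C^*(\mathbb G)$ is of type I exactly when $\mathbb G$ has an abelian subgroup of finite index. In that case its quotient $C_r^*(\mathbb G)$ is of type I. Conversely, if $C_r^*(\mathbb G)$ is of type I, it is nuclear. Then $\mathbb G$ is amenable \cite{Lan}, so $C^*_r(\mathbb G)=C^*(\mathbb G)$.

(ii) For rational $\theta$ the operators are periodic, and the Fourier transform embeds the algebra in a matrix algebra over the continuous functions on the circle. For irrational $\theta$ it is the irrational rotation algebra. This algebra is simple, unital and infinite-dimensional, and hence not of type I.
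\end{proof}

\section{Fully actuated teams}
\qquad The agents in \eqref{triple} control only one of their three state variables directly. In \cite{XGH} the agents are scalar, and $(B_1,B_2)$ is onto when the control coefficients are nonzero. For two teams without cross weights, this property removes the need for any assumption on the algebra.

\begin{proposition}\label{two}
Assume {\rm(H)} with $N=2$, $\rho_{12}=\rho_{21}=0$ and constant coefficients. If $(B_1,B_2):U_1\oplus U_2\to\cH$ is onto, then \eqref{ric} has a solution on $[0,T]$ for every $T$.
\end{proposition}
\begin{proof}
Using a bounded right inverse of $(B_1,B_2)$, write $AB_2=B_1\alpha+B_2\beta$ with $\alpha,\beta$ bounded. Put $X=B_2^*P_1B_2$, $Y=B_1^*P_1B_2$ and $Z=B_2^*P_2B_2\ge0$. The equation for $P_1$ gives
\begin{align*}
X'&=X(\beta-Z)+(\beta-Z)^*X+Y^*\alpha+\alpha^*Y-Y^*Y+B_2^*Q_1B_2\\
&\le X(\beta-Z)+(\beta-Z)^*X+\alpha^*\alpha+B_2^*Q_1B_2 .
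\end{align*}
Since $Z\ge0$, the evolution operators of $\beta-Z$ have norm at most $e^{\|\beta\|T}$. So $X$ is bounded on the interval of existence, and by symmetry so is $B_1^*P_2B_1$. If $c$ bounds both, then $P_1S_2P_1\le cP_1$ and $P_2S_1P_2\le cP_2$. By \eqref{sum},
\[
P'=A^*P+PA+Q-P(S_1+S_2)P+P_1S_2P_1+P_2S_1P_2\le A^*P+PA+Q+cP .
\]
Hence $P$ is bounded.
\end{proof}

This does not extend to an arbitrary number of teams, even for costs of tracking type.

\begin{proposition}\label{five}
There is a bounded operator $K$ on $\cH=(\ell^2)^5$ such that the game
\[
\dot x^i=u^i,\qquad J^i=\int_0^1\|u^i_t\|^2dt+\|x^i_1-2(Kx_1)^i\|^2,\qquad i=1,\dots,5,
\]
has no linear feedback Nash equilibrium.
\end{proposition}
\begin{proof}
Pearcy and Topping \cite{PT} proved that every bounded operator on $\ell^2$ is a sum of five operators with square zero. Write $I=\sum_{i=1}^5n_i$ with $n_i^2=0$, let $r_i$ be the projection onto the closure of the range of $n_i$, and set $K_{ij}=n_ir_j$. Then $K_{ii}=0$. Since $\sum_jr_jn_j=I$, we also have $K^2=K\ne0$.

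Here $S_i$ is the projection onto the $i$th component. For $0\le s<1$ put
\[
\Lambda(s)=\frac{I-K}{1+s}-\frac K{1-s},\qquad P_i(s)=(1+s)\Lambda(s)^*S_i\Lambda(s).
\]
Then $\Lambda'=-\Lambda^2$ and $P_i(0)=(I-2K)^*S_i(I-2K)=G_i$. As $K_{ii}=0$, we have $S_i\Lambda^*S_i=S_i/(1+s)$, so $S_iP_i=S_i\Lambda$ and $\sum_jS_jP_j=\Lambda$. It follows that
\[
P_i'=-\Lambda^*P_i-P_i\Lambda+\Lambda^*S_i\Lambda=-\Lambda^*P_i-P_i\Lambda+P_iS_iP_i .
\]
This is \eqref{ric} in reversed time. Since $\|\Lambda(s)\|\to\infty$ as $s\uparrow1$, Proposition \ref{equiv} completes the proof.
\end{proof}

\begin{remark}
The identities $K^2=K$ and $K_{ii}=0$ say that $Kx$ behaves like a mean on which no team has any influence of its own. The equation $\Lambda'=-\Lambda^2$ is a nonsymmetric Riccati equation of the kind that governs the large population limit of linear-quadratic games \cite{HZ}. In infinite dimensions it arises exactly, with five players.
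\end{remark}

\section{Conclusions and future work}
\qquad Under (H), the games with coefficients in a $C^*$-algebra all have linear feedback Nash equilibria precisely when the algebra is of type I. Graphon interactions and periodic lattices fall in this class. Interactions of bounded range on a binary tree can already destroy the equilibrium of a two-team game.

Three questions remain open. First, our nonexistence results concern bounded linear feedback strategies, and do not exclude equilibria in nonlinear or history-dependent strategies. Second, the counterexamples behind Corollary \ref{groups} are obtained by lifting and need not have finite range, so we do not know which groups carry invariant counterexamples of finite range. Third, Propositions \ref{two} and \ref{five} leave undecided the cases of three and four fully actuated teams.

\begin{thebibliography}{99}\small
\bibitem{BPD} B. Bamieh, F. Paganini and M. A. Dahleh, Distributed control of spatially invariant systems, IEEE Trans. Automat. Control 47 (2002), 1091--1107.
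\bibitem{Bla} B. Blackadar, Nonnuclear subalgebras of $C^*$-algebras, J. Operator Theory 14 (1985), 347--350.
\bibitem{Bun} J. W. Bunce, Stabilizability of linear systems defined over $C^*$-algebras, Math. Systems Theory 18 (1985), 237--250.
\bibitem{Cun} J. Cuntz, Simple $C^*$-algebras generated by isometries, Comm. Math. Phys. 57 (1977), 173--185.
\bibitem{CP} R. Curtain and A. J. Pritchard, The infinite-dimensional Riccati equation for systems defined by evolution operators, SIAM J. Control Optim. 14 (1976), 951--983.
\bibitem{CS} R. Curtain and A. Sasane, On Riccati equations in Banach algebras, SIAM J. Control Optim. 49 (2011), 464--475.
\bibitem{FB} L.-B. Fiechtner and J. Blanchet, Strategic index reconstitution: differential games, closed-loop equilibria and mean-field dynamics, arXiv:2609.15901.
\bibitem{FJA} G. Freiling, G. Jank and H. Abou-Kandil, On global existence of solutions to coupled matrix Riccati equations in closed-loop Nash games, IEEE Trans. Automat. Control 41 (1996), 264--269.
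\bibitem{Gli} J. Glimm, Type I $C^*$-algebras, Ann. of Math. 73 (1961), 572--612.
\bibitem{HZ} M. Huang and M. Zhou, Linear quadratic mean field games: asymptotic solvability and relation to the fixed point approach, IEEE Trans. Automat. Control 65 (2020), 1397--1412.
\bibitem{Ich} A. Ichikawa, Linear quadratic differential games in a Hilbert space, SIAM J. Control Optim. 14 (1976), 120--136.
\bibitem{Kir} E. Kirchberg, On subalgebras of the CAR-algebra, J. Funct. Anal. 129 (1995), 35--63.
\bibitem{Lan} C. Lance, On nuclear $C^*$-algebras, J. Funct. Anal. 12 (1973), 157--176.
\bibitem{PC} G. P. Papavassilopoulos and J. B. Cruz, On the existence of solutions to coupled matrix Riccati differential equations in linear quadratic Nash games, IEEE Trans. Automat. Control 24 (1979), 127--129.
\bibitem{PT} C. Pearcy and D. Topping, Sums of small numbers of idempotents, Michigan Math. J. 14 (1967), 453--465.
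\bibitem{Ped} G. K. Pedersen, $C^*$-Algebras and Their Automorphism Groups, Academic Press, London, 1979.
\bibitem{Red} D. F. Redaelli, Long-time and large-population limits of displacement monotone linear-quadratic Nash systems, arXiv:2609.31091.
\bibitem{SZMT} M. Shen, W. Zhang, Q. Meng and M. Tang, A Riccati approach to mixed $H_2/H_\infty$ closed-loop games for infinite-dimensional stochastic systems, arXiv:2610.00756.
\bibitem{SH} A. W. Starr and Y. C. Ho, Nonzero-sum differential games, J. Optim. Theory Appl. 3 (1969), 184--206.
\bibitem{SY} J. Sun and J. Yong, Linear quadratic stochastic two-person nonzero-sum differential games: open-loop and closed-loop Nash equilibria, arXiv:1607.04526.
\bibitem{Tho} E. Thoma, Eine Charakterisierung diskreter Gruppen vom Typ I, Invent. Math. 6 (1968), 190--196.
\bibitem{XGH} D.-X. Xu, Z. Gou and N.-J. Huang, Linear-quadratic stochastic nonzero-sum differential games between graphon teams, arXiv:2506.11468.
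\end{thebibliography}
\end{document}
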